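\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Rounds of Adaptivity and Rank in Testing Quantum States in Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence testing in fidelity asks whether two unknown $d$-dimensional states are equal or have fidelity at most $1-\eps$. Seyfried, Sen and Tomamichel solved it with $\widetilde O(\min\{d^{3/2}/\eps^2,d^{9/4}/\eps\})$ single-copy measurements, made in logarithmically many rounds. We determine the tradeoff between rounds and samples. With $k<d/32$ rounds and $\eps$ below a universal constant, the sample complexity is
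\[
\Theta\left(\min\left\{\frac{d^{3/2}}{\eps^2},\ \frac{d^{9/4}}{\eps}\left(\frac{1}{\eps d^{3/4}}\right)^{1/(2^k-1)}\right\}\right),
\]
with constants independent of $k$. For small $\eps$, two rounds therefore cost $\Theta(d^2/\eps^{4/3})$ samples, and $O(\log\log(1/\eps))$ rounds are as good as full adaptivity.

For states of rank at most $r$, we lower the sample complexity to $O(\min\{r\sqrt d/\eps^2,r^{3/2}d^{3/4}/\eps\})$. This is optimal among all adaptive single-copy testers when $r\ge25$ and $\eps$ is at most a constant times $\min\{1,r^{1/2}d^{-1/4}\}$. The lower bounds rest on the difficulty of finding vectors near the kernel of a Wishart matrix.
\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{equivalence testing} with a decision gap in fidelity, a tester receives copies of two unknown states $\rho,\sigma\in\CC^{d\times d}$ and has to tell apart the cases
\begin{equation}\label{eq:problem}
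\rho=\sigma\qquad\text{and}\qquad F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1\le1-\eps .
\end{equation}
We work with \emph{single-copy} measurements: each copy is measured on its own, and only classical information is kept.

For a gap in trace distance, $\Theta(d^{3/2}/\eps^2)$ copies are needed whether or not the measurements adapt to earlier outcomes \cite{BCL,CLO,CHLL}. Seyfried, Sen and Tomamichel \cite{SST} showed that fidelity behaves differently. Building on adaptive tomography \cite{CHLLS} and on the $\ell_2$ approach to distribution testing \cite{DK}, they solved \eqref{eq:problem} with
\begin{equation}\label{eq:sst}
\widetilde O\big(\min\{d^{3/2}/\eps^2,\ d^{9/4}/\eps\}\big)
\end{equation}
copies, and proved that non-adaptive testers need $\widetilde\Omega(1/\eps^2)$. They left the optimality of \eqref{eq:sst} open and conjectured a non-adaptive lower bound of $\widetilde\Omega(d^{3/2}/\eps^2)$. A proof of this conjecture has since been reported in \cite[entry 10.30.60]{LAIF}. For collective measurements, Svetlichnyy \cite{Sve} recently found the optimal sample complexity of the related problem of independence testing in Hellinger distance.

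These single-copy results concern either one round of measurements or a number of rounds that grows with $1/\eps$. Each further round requires an experiment to stop, process its data and change its measurement. We therefore ask:
\begin{center}
\emph{How many samples does each round of adaptivity save?}
\end{center}
A second question concerns rank. When $\sigma$ is known and has rank $r$, $\widetilde O(r^{3/2}/\eps)$ copies suffice \cite{SST}. The bound \eqref{eq:sst} for two unknown states does not improve with the rank.
\begin{center}
\emph{What is the cost of comparing two unknown states of low rank?}
\end{center}

\subsection{Our Results}

Let $N_k(d,r,\eps)$ be the least number of copies with which a $k$-round single-copy tester solves \eqref{eq:problem} with probability $0.99$ for all states of rank at most $r$. Here $k=1$ means non-adaptive, $k=\infty$ means fully adaptive, and $r=d$ means that there is no promise on the rank. Define
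\[
\Phi_k(T,\eps):=\min\left\{\frac{T}{\eps^2},\ \frac{T^{3/2}}{\eps}\left(\frac1{\eps\sqrt T}\right)^{1/(2^k-1)}\right\},
\qquad
\Phi_\infty(T,\eps):=\min\left\{\frac{T}{\eps^2},\ \frac{T^{3/2}}{\eps}\right\}.
\]
The second term attains the minimum when $\eps\sqrt T\le1$. All constants in this paper are universal, and $\eps_0>0$ is a sufficiently small one. We begin with the upper bound.

\begin{theorem}[Equivalence Testing]\label{thm:upper}
For all $1\le r\le d$, $k\ge1$ and $\eps\in(0,1)$,
\[
N_k(d,r,\eps)=O\big(\Phi_k(r\sqrt d,\eps)\big).
\]
\end{theorem}

For $r=d$ and large $k$ this is \eqref{eq:sst} without its logarithmic factors. Our main result is that the dependence on the number of rounds is optimal.

\begin{theorem}[Rounds versus Samples]\label{thm:rounds}
For all $k\ge1$, $d>32k$ and $0<\eps\le\eps_0$,
\[
N_k(d,d,\eps)=\Theta\left(\min\left\{\frac{d^{3/2}}{\eps^2},\ \frac{d^{9/4}}{\eps}\left(\frac{1}{\eps d^{3/4}}\right)^{1/(2^k-1)}\right\}\right).
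\]
\end{theorem}

The case $k=1$ recovers the bound reported in \cite{LAIF}. Table~\ref{tab} lists the next cases. If $k_*:=\log_2\log_2(1/(\eps d^{3/4}))$, the factor lost by using only $k$ rounds is $2^{2^{k_*}/(2^k-1)}$. This gives the number of rounds needed, up to an additive constant.

\begin{corollary}[Number of Rounds]
Let $\eps\le\min\{\eps_0,d^{-3/4}/4\}$. Then $\lceil k_*\rceil$ rounds and $O(d^{9/4}/\eps)$ copies suffice for \eqref{eq:problem}. Any tester with at most $Kd^{9/4}/\eps$ copies uses at least $\min\{d/32,\,k_*-O_K(1)\}$ rounds.
\end{corollary}

Finally, the dependence on the rank in Theorem~\ref{thm:upper} is optimal for fully adaptive testers.

\begin{theorem}[Rank Dependence]\label{thm:rank}
For $25\le r\le d$ and $0<\eps\le\eps_0\min\{1,r^{1/2}d^{-1/4}\}$,
\[
N_\infty(d,r,\eps)=\Theta\left(\min\left\{\frac{r\sqrt d}{\eps^2},\ \frac{r^{3/2}d^{3/4}}{\eps}\right\}\right).
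\]
\end{theorem}

The first term is the cost of testing in Hilbert--Schmidt distance. The second improves on \eqref{eq:sst} by a factor $(d/r)^{3/2}$, and on the $\widetilde O(dr^2/\eps)$ cost of tomography \cite{CHLLS,FO} by a factor $r^{1/2}d^{1/4}$. The lower bound grows with $d$ at fixed $r$, unlike the cost of certification.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Earlier lower bound & Earlier upper bound & This work\\
\hline
$1$ round & $d^{3/2}/\eps^2$ \cite{LAIF} & $d^{3/2}/\eps^2$ \cite{CLO} & $\Theta(d^{3/2}/\eps^2)$\\
$2$ rounds & $d^{3/2}/\eps$ \cite{SST} & $d^{3/2}/\eps^2$ \cite{CLO} & $\Theta(d^{2}/\eps^{4/3})$\\
$3$ rounds & $d^{3/2}/\eps$ \cite{SST} & $d^{3/2}/\eps^2$ \cite{CLO} & $\Theta(d^{15/7}/\eps^{8/7})$\\
adaptive, rank $r$ & $r^{3/2}/\eps$ \cite{SST} & $\min\{d^{9/4},dr^2\}/\eps$ \cite{SST,FO} & $\Theta(r^{3/2}d^{3/4}/\eps)$\\
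\hline
\end{tabular}
\caption{Single-copy equivalence testing for $\eps\le\eps_0(r\sqrt d)^{-1/2}$, with $r=d$ in the first three rows and $r$ at least a constant. Logarithmic factors in the earlier bounds are omitted.}
\label{tab}
\end{table}

\subsection{Discussion}

The condition $d>32k$ matters only for doubly exponentially small gaps. If $k\ge d/32$ and $\eps\ge2^{-2^{d/32}}$, then $\Phi_k\le4\Phi_\infty$. For $d\ge25$ and $\eps\le\eps_0$, the formula of Theorem~\ref{thm:rounds} then follows from Theorems~\ref{thm:upper} and~\ref{thm:rank}. Some condition on $r$ is needed in Theorem~\ref{thm:rank}, since pure states can be compared with $O(\sqrt d/\eps)$ copies by a Hilbert--Schmidt test. We count samples only, and do not claim that our learning step is computationally efficient.

We leave the following questions open.
\begin{itemize}
\item Is Theorem~\ref{thm:upper} tight when the rounds are limited and $r\ll d$ at the same time?
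\item Does Theorem~\ref{thm:rank} hold for all $\eps\le\eps_0$ when $r\ll\sqrt d$?
\item Is there a similar tradeoff in the number of rounds for independence testing?
\end{itemize}

\section{Overview of our Results}

This section is informal. The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}. Write $T=r\sqrt d$.

\subsection{Equivalence Testing in $k$ Rounds}

As in \cite{SST}, we first learn approximate eigenvalue buckets and then run an $\ell_2$ test. Suppose that the eigenvalues are resolved down to a threshold $\eta$, which leaves a mass of at most $m=r\eta$ unresolved. We show that a single round of $n$ measurements refines all buckets at once and replaces $m$ by about $\sqrt{mT^2/n}$. After $k-1$ rounds, $m\approx(T^2/n)^{1-2^{1-k}}$. The last round tests with about $Tm/\eps^2$ copies, and equating this with $n$ gives $\Phi_k$.

To avoid logarithmic losses, each bucket gets a weight, and the weights sum to $O(r)$ however many buckets there are. They determine each bucket's share of the copies during learning. During testing they determine its share of the outcomes of one random measurement.

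\subsection{Lower Bounds}

Both hard states contain a common random background. Each also contains a random signal of mass about $\eps$, and the two signals are either equal or independent. Masking a signal in this way is familiar from distribution testing \cite{CDVV,DK}, and a quantum version appears in \cite{Sve}. Our background is a sum of Wishart matrices of decreasing mass, one for each round. It has a large kernel, so independent signals give infidelity of order $\eps$.

The proof has two parts. First, we show that the measurement vectors of round $j$ are rarely close to the kernel of the $j$th Wishart matrix. This follows from an integration by parts under the posterior, in the spirit of Stein's method. Second, we show that such measurements cannot detect the signal. We replace its rank-one terms by their means one at a time, as in Lindeberg's method, and bound the effect of each replacement with the Brascamp--Lieb inequality. The use of a matrix martingale to control an adaptive tester comes from \cite{CHLL}. Posterior distributions were used for other adaptive lower bounds in \cite{CHLLS,LW}.

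\section{Preliminaries}

We write $C$ and $c$ for positive constants that may change from line to line, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\preceq$ for the semidefinite order. A \emph{Gaussian} vector or matrix has independent standard complex Gaussian entries.

In each round, a $k$-round tester chooses a list of copies and a POVM for each of them. These choices, including the length of the list, may depend on a random seed and on the outcomes of earlier rounds. Its cost is the worst-case total number of copies.

We use the following known results.

\begin{fact}[Fuchs and Caves \cite{FC}]\label{f:fc}
For two states on a finite-dimensional space, there is an orthonormal basis whose outcome distributions $p,q$ satisfy $\sum_x(\sqrt{p_x}-\sqrt{q_x})^2=2(1-F(\rho,\sigma))$.
\end{fact}

\begin{fact}[Gaussian estimates]\label{f:gauss}
(a) If $g$ is a Gaussian vector and $O$ is Hermitian, then $\E(g^\dagger Og)^2=\tr[O]^2+\|O\|_2^2$.
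(b) An $m\times m'$ Gaussian matrix satisfies $(\E\|G\|_\op^8)^{1/8}\le C\sqrt{m+m'}$ \cite[Section 4.4]{Ver}.
(c) A nonzero real polynomial $f$ of degree at most four in independent real Gaussians satisfies $\Pr[|f|\le t\,\E|f|]\le Ct^{1/4}$ for all $t>0$ \cite{CW}.
\end{fact}

\begin{fact}[Uniform POVM]\label{f:shadow}
Let $P$ be a projection. Measure a state $\tau$ with the uniform POVM on the range of $P$, completed by $I-P$. Put $Y=(\tr[P]+1)uu^\dagger-P$ if the outcome is a unit vector $u$, and $Y=0$ otherwise. Then $\E Y=P\tau P$, and $\E\tr[OY]^2\le4\tr[P\tau]\,\|O\|_2^2$ for every Hermitian $O=POP$.
\end{fact}

This follows from the variance bound $3\|O\|_2^2$ of \cite{HKP} by conditioning on an outcome in the range of $P$.

\begin{fact}[Uniform convergence \cite{GJ,VC}]\label{f:vc}
Consider a family of sets indexed by $m$ real parameters and defined by a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$. Its VC dimension is $O(m)$. Hence, with $C(m+\log(1/\delta))$ independent samples, the empirical frequencies of all these sets are within $1/8$ of their probabilities, except with probability $\delta$.
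\end{fact}

\begin{fact}[Brascamp and Lieb \cite{BL}]\label{f:bl}
A probability density proportional to $e^{-U}$ on $\mathbb R^m$, with $\nabla^2U\succeq K\succ0$ everywhere, has covariance at most $K^{-1}$.
\end{fact}

For a random Hermitian $D\times D$ matrix, let $\tn X_p:=(D^{-1}\E\tr|X|^p)^{1/p}$.

\begin{fact}[Noncommutative Burkholder inequality \cite{JX}]\label{f:jx}
Hermitian matrix martingale differences $\Xi_i$ satisfy
\[
\tn{\textstyle\sum_i\Xi_i}_4\le C\,\tn{\textstyle\sum_i\E_{i-1}\Xi_i^2}_2^{1/2}+C\big(\textstyle\sum_i\tn{\Xi_i}_4^4\big)^{1/4},
\]
where $\E_{i-1}$ is the expectation given the past.
\end{fact}

\section{Equivalence Testing in $k$ Rounds}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Let $\tau=(\rho+\sigma)/2$ and $\Delta=\rho-\sigma$. A copy of $\tau$ is obtained by picking one of the two states at random. Replacing $r$ by $\min\{2r,d\}$ changes only constants, so we assume $\rank\tau\le r$. We keep the notation $T=r\sqrt d$.

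\begin{definition}
A \emph{bucketing} consists of nonzero orthogonal projections $\Pi_1,\dots,\Pi_\ell$ that sum to $I$, scales $0<\lambda_1<\dots<\lambda_\ell$, and weights $r_j>0$ with $\sum_jr_j\le4r$. Put $P_j=\Pi_1+\dots+\Pi_j$, $P_0=0$ and $B=\sum_j\lambda_j\Pi_j$. The bucketing has \emph{resolution} $\eta$ if
\begin{equation}\label{eq:bucket}
\tr[P_j\tau]\le r_j\lambda_j\quad\text{for all }j,\qquad\text{and}\qquad B\preceq8(\tau+\eta I).
\end{equation}
\end{definition}

A bucketing of resolution $\eta$ also has every larger resolution. The \emph{trivial} bucketing, with $\Pi_1=I$, $\lambda_1=1/r$ and $r_1=r$, has resolution $1/r$.

\subsection{Refining a Bucketing in One Round}

The next proof uses median of means, made uniform over directions by a VC argument as in robust mean estimation \cite{LM,Dep}.

\begin{lemma}\label{l:learn}
Let $0<\eta'\le\min\{\eta,1/r\}$. Given a bucketing of resolution $\eta$, one round of
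\[
O\big(r(d+\log(1/\delta))\,\eta/\eta'^2\big)
\]
measurements yields a bucketing of resolution $\eta'$, except with probability $\delta$.
\end{lemma}

\begin{proof}
For each copy of $\tau$, choose $j$ with probability $p_j=r_j/\sum_ir_i\ge r_j/(4r)$. Obtain $Y$ from Fact~\ref{f:shadow} with $P=P_j$, and set
\[
X=(Y-P_{j-1}YP_{j-1})/p_j .
\]
The sum $\E X=\sum_j(P_j\tau P_j-P_{j-1}\tau P_{j-1})$ telescopes to $\tau$. For a unit vector $v$ we have $v^\dagger Xv=\tr[O_jY]/p_j$, where $O_j=P_jvv^\dagger P_j-P_{j-1}vv^\dagger P_{j-1}$. Moreover,
\[
\|O_j\|_2^2=\|P_jv\|^4-\|P_{j-1}v\|^4\le2\|\Pi_jv\|^2 .
\]
Writing $t=v^\dagger\tau v$ and using \eqref{eq:bucket}, we get
\[
\E(v^\dagger Xv)^2\le\sum_j\frac{8r_j\lambda_j\|\Pi_jv\|^2}{p_j}\le32r\,v^\dagger Bv\le256r(t+\eta).
\]
Let $\bar X$ be the mean of a block of $\lceil2^{16}r\eta/\eta'^2\rceil$ independent samples of $X$. Since $(t+\eta)\eta'^2/\eta\le(t+\eta')^2$, Chebyshev's inequality shows that
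\begin{equation}\label{eq:block}
|v^\dagger(\bar X-\tau)v|\le(v^\dagger\tau v+\eta')/8
\end{equation}
with probability at least $3/4$. Take $C(d+\log(1/\delta))$ blocks and apply Fact~\ref{f:vc} to the sets $\{X:|v^\dagger Xv-a|\le a'\}$, which have $2d+2$ real parameters. With probability $1-\delta$, every unit vector $v$ satisfies \eqref{eq:block} in more than half of the blocks.

Choose any state $\hat\tau$ of rank at most $r$ that has this property in place of $\tau$. For each $v$ the two majorities share a block, so $|v^\dagger(\hat\tau-\tau)v|\le(v^\dagger(\tau+\hat\tau)v+2\eta')/8$. It follows that
\[
\tau\preceq2\hat\tau+\eta'I\qquad\text{and}\qquad\hat\tau\preceq2\tau+\eta'I.
\]

Define the new $B$ by rounding each eigenvalue of $2\hat\tau+\eta'I$ up to the nearest $2^i\eta'$ with integer $i\ge0$. Its spectral decomposition gives the new $\lambda_j$ and $\Pi_j$, and $\tau\preceq B\preceq8(\tau+\eta'I)$. Let $b_1,\dots,b_r$ be the $r$ largest eigenvalues of $B$. All others equal $\eta'$. Define the new weights by
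\[
r_j\lambda_j=r\eta'+\sum_{i\le r:\ b_i\le\lambda_j}b_i .
\]
Summing geometric series gives $\sum_jr_j\le2r+2r$. Finally, $P_j\tau P_j\preceq P_jBP_j$, and the left side has rank at most $r$. Its trace is thus at most the sum of the $r$ largest eigenvalues of $P_jBP_j$, which is at most $r_j\lambda_j$.
\end{proof}

\subsection{Testing}

The tester detects the quantity
\[
\Gamma:=\sum_j\|P_j\Delta P_j\|_2^2/\lambda_j .
\]
The following lemma is a version of the regularized Bures $\chi^2$ bound of \cite[Proposition 5.4]{Sve}, with the rank in place of the dimension.

\begin{lemma}\label{l:gap}
If the bucketing has resolution $\eta$ and $F(\rho,\sigma)\le1-\eps$, then $\Gamma\ge\frac1{32}\min\{\eps,\eps^2/(r\eta)\}$.
\end{lemma}

\begin{proof}
In an eigenbasis of $B$ with eigenvalues $b_i$, we have $\Gamma\ge\sum_{i,i'}|\Delta_{ii'}|^2/(b_i+b_{i'})$. By Cauchy--Schwarz, every Hermitian $O$ satisfies
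\[
\tr[O\Delta]^2\le2\Gamma\tr[BO^2]\le16\,\Gamma\tr[(\tau+\eta I)O^2].
\]
Apply Fact~\ref{f:fc} on the support of $\tau$. This gives at most $r$ orthonormal vectors $e_x$ with outcome probabilities $p_x,q_x$. Put $t_x=(p_x+q_x)/2$ and $O=\sum_x\frac{p_x-q_x}{t_x+\eta}e_xe_x^\dagger$. The inequality above yields
\[
S:=\sum_x\frac{(p_x-q_x)^2}{t_x+\eta}\le16\,\Gamma .
\]
On the other hand,
\[
2\eps\le\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\le\sum_{t_x\ge\eta}\frac{(p_x-q_x)^2}{2t_x}+\sum_{t_x<\eta}|p_x-q_x|\le S+\sqrt{2r\eta S}.
\]
Hence $S\ge\min\{\eps,\eps^2/(2r\eta)\}$.
\end{proof}

\begin{lemma}\label{l:test}
Given a bucketing of resolution $\eta$, one round of $O(T/\eps+Tr\eta/\eps^2)$ measurements solves \eqref{eq:problem} with probability $0.995$.
\end{lemma}

\begin{proof}
For each $j$, create $\lceil dr_j/r\rceil$ labels $x$. There are at most $4d+\ell\le5d$ labels in total. For a label $x$ of bucket $j$, draw an independent Gaussian vector $g_x$ and set
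\[
w_x=\frac{P_jg_x}{\sqrt{C_1d}},\qquad \pi_x=\frac{r_j\lambda_j}d,\qquad p_x=w_x^\dagger\rho w_x,\qquad q_x=w_x^\dagger\sigma w_x .
\]
The matrix with columns $P_jg_x$ is a conditional expectation of the Gaussian matrix with columns $g_x$. By Jensen's inequality and Fact~\ref{f:gauss}(b), its expected operator norm is $O(\sqrt d)$. For a large constant $C_1$, we therefore have $\sum_xw_xw_x^\dagger\preceq I$ with probability $0.999$. In that case we complete the operators $w_xw_x^\dagger$ to a POVM by one more outcome. Otherwise we abort.

Let
\[
\chi=\sum_x\frac{(p_x-q_x)^2}{\pi_x},\qquad V=\sum_x\frac{(p_x+q_x)^2}{\pi_x^2}.
\]
Fact~\ref{f:gauss}(a) and \eqref{eq:bucket} give $\E V\le Cd$ and $\E\chi\ge\Gamma/(C_1^2r)$. By Markov's inequality, $V\le Cd$ with probability $0.999$. If $\rho=\sigma$, then $\chi=0$. If the states are far, Fact~\ref{f:gauss}(c) and Lemma~\ref{l:gap} give, with probability $0.999$,
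\[
\chi\ge\theta:=\frac cr\min\left\{\eps,\frac{\eps^2}{r\eta}\right\}.
\]

Apply the POVM to independent $\mathrm{Poisson}(n)$ numbers of copies of $\rho$ and of $\sigma$, and let $K_x,K_x'$ be the counts. We use a weighted form of the statistic of \cite{CDVV},
\[
Z=\sum_x\frac{(K_x-K_x')^2-K_x-K_x'}{\pi_x}.
\]
For independent Poisson counts with means $a,b$, the numerator has mean $(a-b)^2$ and variance $2(a+b)^2+4(a+b)(a-b)^2$. Given the POVM, we thus have
\[
\E Z=n^2\chi,\qquad\operatorname{Var}Z\le2n^2V+4n^3\chi\sqrt V .
\]
Take $n=C\sqrt d/\theta$ and reject if $Z\ge n^2\theta/2$. By Chebyshev's inequality this errs with probability at most $0.001$. Aborting when the Poisson numbers exceed $Cn$ adds at most $0.001$.
\end{proof}

\subsection{Balancing Learning and Testing}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{l:test} with the trivial bucketing uses $O(T/\eps^2)$ copies. This settles the cases $k=1$ and $\eps\sqrt T\ge1$. Otherwise let $n=\Phi_k(T,\eps)$, so that
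\begin{equation}\label{eq:balance}
(n/T^2)^{2-2^{1-k}}=1/(T\eps^2).
\end{equation}
For $0\le j\le k-1$, put
\[
\eta_j=\frac{2^{k-1-j}}r\left(\frac{T^2}n\right)^{1-2^{-j}},\qquad\delta_j=\frac{2^{j-k}}{1000}.
\]
The trivial bucketing has resolution $\eta_0$. In round $j\le k-1$ we pass from $\eta_{j-1}$ to $\eta_j$ by Lemma~\ref{l:learn}, with failure probability $\delta_j$. If $\eta_j>\min\{\eta_{j-1},1/r\}$, we skip the round, because the current or the trivial bucketing already suffices. Since $\eta_{j-1}/\eta_j^2=2^{2-(k-j)}n/(rd)$, these rounds use
\[
O\Big(\sum_{j<k}\frac{d+k-j}{d}\,2^{-(k-j)}n\Big)=O(n)
\]
copies. They all succeed with probability $0.999$. Round $k$ applies Lemma~\ref{l:test} with $\eta=\eta_{k-1}$. Its cost is $O(n)$, because $T/\eps\le n$ and, by \eqref{eq:balance}, $Tr\eta_{k-1}/\eps^2=n$.
\end{proof}

\section{Lower Bounds for Equivalence Testing}\label{sec:lower}

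This section proves the lower bounds in Theorems~\ref{thm:rounds} and~\ref{thm:rank}. The upper bounds in both follow from Theorem~\ref{thm:upper}.

\subsection{Setup}

Let $D=d-1$. For $M\succeq0$ on $\CC^D$, define the state
\[
\omega(M)=\frac{1\oplus M}{1+\tr M}\qquad\text{on }\CC\oplus\CC^D .
\]
Our instances are $\rho=\omega(M^{(1)})$ and $\sigma=\omega(M^{(2)})$ for random matrices $M^{(1)},M^{(2)}$.

On such states, any POVM can be simulated by measuring the block, applying a rank-one POVM within it, and post-processing classically. We include the randomness of the post-processing in the tester's seed, and fix the seed. At step $t$, the tester then chooses a source $b_t\in\{1,2\}$ and a measure $\mu_t$ on the unit sphere of $\CC^D$ with $\int vv^\dagger d\mu_t=I$. Both are functions of the outcomes of earlier rounds. We record an outcome in the first block as $v=0$. Put
\[
q_t(v)=v^\dagger M^{(b_t)}v\ \ (v\ne0),\qquad q_t(0)=1,\qquad Z_t=1+\tr M^{(b_t)} .
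\]
The outcome $v_t$ has density $q_t/Z_t$ with respect to $\mu_t$ plus a unit mass at $0$.

To simplify the likelihood, we also record at each step an independent exponential \emph{waiting time} $x_t$ of rate $Z_t$. This can only increase total variation distances. The transcript $(v_i,x_i)_{i\le t}$ has likelihood
\begin{equation}\label{eq:lik}
L=\prod_{i\le t}q_i(v_i)\,e^{-x_iZ_i}.
\end{equation}

For a random function $f$ on the sphere, let
\[
\|f\|_{p,t}:=\Big(\frac1D\,\E\int|f|^p\,d\mu_t\Big)^{1/p}.
\]
This is an $L^p$ norm on a probability space, since $\mu_t$ has mass $D$. For $p\ge1$ and Hermitian $X$,
\begin{equation}\label{eq:jensen}
\|v^\dagger Xv\|_{p,t}\le\tn X_p,\qquad\tn{\textstyle\int f(v)\,vv^\dagger d\mu_t}_p\le\|f\|_{p,t}.
\end{equation}
The first bound uses $|v^\dagger Xv|^p\le v^\dagger|X|^pv$. For the second, apply Jensen's inequality to the probability measure $|e^\dagger v|^2d\mu_t$ for each vector $e$ of an eigenbasis, and sum over $e$.

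\begin{lemma}\label{l:mart}
Let $f_i\ge0$ be functions determined by $M^{(1)},M^{(2)}$ and the first $i-1$ steps, and possibly by further variables drawn before the first step. Put
\[
V=\sum_{i\le t}f_i(v_i)v_iv_i^\dagger,\qquad\bar V=\sum_{i\le t}\frac1{Z_i}\int f_iq_i\,vv^\dagger d\mu_i .
\]
Then $V-\bar V$ is a martingale in $t$, and
\begin{gather*}
\tn{\bar V}_p\le\sum_i\|f_iq_i\|_{p,i},\qquad\tn{V-\bar V}_2^2\le\sum_i\|f_i^2q_i\|_{1,i},\\
\tn{V-\bar V}_4\le C\Big(\sum_i\|f_i^2q_i\|_{2,i}\Big)^{1/2}+C\Big(\sum_i\|f_i^4q_i\|_{1,i}\Big)^{1/4}.
\end{gather*}
Also, $\sum_{i\le t}(x_i-1/Z_i)$ is a martingale with $L^4$ norm at most $C\sqrt t$. The same holds if the sum is restricted to the steps that use one source.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:jensen} and $Z_i\ge1$. The differences $\Xi_i$ of $V-\bar V$ satisfy $\E_{i-1}\Xi_i^2\preceq\int f_i^2q_i\,vv^\dagger d\mu_i$ and $\tn{\Xi_i}_4^4\le16\|f_i^4q_i\|_{1,i}$. Their orthogonality gives the second bound, and Fact~\ref{f:jx} with \eqref{eq:jensen} gives the third. The last claim is the scalar case of Fact~\ref{f:jx}.
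\end{proof}

\subsection{Hiding the Kernel of a Wishart Matrix}

The next lemma bounds how close a POVM can come to the kernel of $GG^\dagger$, in terms of the measurements made before the POVM was chosen.

\begin{lemma}\label{l:hide}
Let $G$ be a $D\times s$ Gaussian matrix with $s\ge8$, and let $z(v)=\|G^\dagger v\|^2/s$. Suppose that $M^{(b)}=\alpha GG^\dagger+A^{(b)}$ for $b=1,2$, where $\alpha>0$ and the pair of positive definite matrices $A^{(b)}$ is independent of $G$. Suppose that $\mu_t$ is determined by the first $t'$ steps, and that $\|1/q_i\|_{4,i}\le1/\eta_i$ for $i\le t'$, with $0<\eta_i\le1$. Then
\begin{equation}\label{eq:hide}
\|1/z\|_{4,t}\le44+C\left[\alpha\Big(\sum_{i\le t'}\eta_i^{-1}\Big)^{1/2}+\alpha\Big(\sum_{i\le t'}\eta_i^{-3}\Big)^{1/4}+\alpha^2\sum_{i\le t'}\|z/q_i\|_{4,i}\right].
\end{equation}
\end{lemma}

\begin{proof}
Condition on $A^{(1)},A^{(2)}$ and the first $t'$ steps. The posterior density of $G$ is proportional to $L(G)e^{-\|G\|_2^2}$, with $L$ as in \eqref{eq:lik}. Write $\E'$ for the posterior expectation, and define
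\[
S=\sum_{i\le t'}\Big(\frac{v_iv_i^\dagger}{q_i(v_i)}-x_iI\Big),\qquad R=\sum_{i\le t'}\frac{z(v_i)\,v_iv_i^\dagger}{q_i(v_i)^2}.
\]

\emph{Integration by parts.} Fix a unit vector $u$. For the $l$th column $g_l$ of $G$, let $\zeta_l=u^\dagger g_l$ and $y_l=|\zeta_l|^2$. Let $\partial_l,\bar\partial_l$ be the Wirtinger derivatives in $\zeta_l$, with all orthogonal coordinates of $G$ held fixed. Then
\[
\frac{\partial_l\bar\partial_lL}{L}=\partial_l\bar\partial_l\log L+|\partial_l\log L|^2
\ge\alpha\,u^\dagger Su-\alpha^2\sum_{i\le t'}\frac{|u^\dagger v_i|^2\,|v_i^\dagger g_l|^2}{q_i(v_i)^2}.
\]
For $\gamma>0$, define
\[
w=z(u)+\gamma=\frac1s\sum_ly_l+\gamma,\qquad w_l=w+\Big(\frac18-\frac1s\Big)y_l,\qquad h_l=w_l^{-3}.
\]
Since $0\le h_l\le w^{-3}$, averaging over the columns gives
\begin{equation}\label{eq:lap}
\frac1s\sum_lh_l\,\frac{\partial_l\bar\partial_lL}L\ge-\Lambda w^{-3},\qquad\text{where }\Lambda:=\alpha|u^\dagger Su|+\alpha^2u^\dagger Ru .
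\end{equation}
Let $h_l',h_l''$ denote derivatives in $y_l$. We have
\[
\partial_l\bar\partial_l(h_le^{-y_l})=\big(h_l'+y_lh_l''-2y_lh_l'+(y_l-1)h_l\big)e^{-y_l}.
\]
Take $\E'$ in \eqref{eq:lap} and integrate by parts twice. The integrands are smooth with Gaussian decay, so there are no boundary terms. Dropping a nonpositive term on the right, we obtain
\begin{equation}\label{eq:stein}
\E'\,\frac1s\sum_l(-h_l'-y_lh_l'')\le\E'\Big[\Lambda w^{-3}+\frac1s\sum_l(-2y_lh_l'+y_lh_l)\Big].
\end{equation}

\emph{The inverse moment.} The derivative of $w_l$ in $y_l$ is $1/8$, so $h_l'=-\frac38w_l^{-4}$ and $h_l''=\frac3{16}w_l^{-5}$. Each $w_l$ is at least $w$, the average of the $y_l$ is at most $w$, and the average of the $w_l$ is at most $9w/8$. By Jensen's inequality,
\[
\frac1s\sum_l(-h_l'-y_lh_l'')\ge\frac38\Big(\Big(\frac89\Big)^4-\frac12\Big)w^{-4}\ge\frac{w^{-4}}{22}.
\]
The average on the right of \eqref{eq:stein} is at most $w^{-3}+w^{-2}$. Hence
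\[
\E'w^{-4}\le22\,\E'\big[(1+\Lambda)w^{-3}+w^{-2}\big].
\]
The measure $\mu_t$ is fixed by our conditioning. We may therefore integrate over $u$ with respect to $\mu_t/D$ and then remove the conditioning. By H\"older's inequality, the finite number $m=\|1/w\|_{4,t}$ satisfies $m^4\le22\big((1+\|\Lambda\|_{4,t})m^3+m^2\big)$. Thus $m\le44+22\|\Lambda\|_{4,t}$. Letting $\gamma\to0$ and using \eqref{eq:jensen},
\[
\|1/z\|_{4,t}\le44+22\big(\alpha\tn S_4+\alpha^2\tn R_4\big).
\]

\emph{Bounding $S$ and $R$.} Apply Lemma~\ref{l:mart} with $f_i=1/q_i$, for which $\bar V=\sum_iI/Z_i$. Together with $t'\le\sum_i\eta_i^{-1}$, it bounds $\alpha\tn S_4$ by a constant times the first two terms in the brackets of \eqref{eq:hide}. For $\alpha R$, take $f_i=\alpha z/q_i^2$. This is at most $1/q_i$, because $q_i\ge\alpha sz$. So the martingale part of $\alpha^2R$ obeys the same bound as $\alpha S$, and the remaining part gives the third term.
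\end{proof}

\subsection{Replacing a Rank-One Signal by its Mean}

For numbers $0<\eta_t\le1$, one for each step of the tester, define
\begin{equation}\label{eq:H}
H:=\sum_t\eta_t^{-1}+\max_t\eta_t^{-2}.
\end{equation}

\begin{lemma}\label{l:spike}
Let $A^{(1)},A^{(2)}$ be random positive definite matrices, let $g$ be an independent Gaussian vector, and fix $\beta>0$ and $J\subseteq\{1,2\}$. Set $M^{(b)}=A^{(b)}$ for $b\notin J$. Let $\mathsf P_0$ and $\mathsf P_1$ be the joint laws of $(A^{(1)},A^{(2)})$ and the transcript when, for $b\in J$,
\[
M^{(b)}=A^{(b)}+\beta I\qquad\text{and}\qquad M^{(b)}=A^{(b)}+\beta gg^\dagger,
\]
respectively. Put $a_t(v)=v^\dagger A^{(b_t)}v$. If $\|1/a_t\|_{4,t}\le1/\eta_t$ under $\mathsf P_0$ for all $t$, then
\[
d_{\mathrm{TV}}(\mathsf P_0,\mathsf P_1)\le C\sqrt D\,\beta^2H .
\]
\end{lemma}

\begin{proof}
Put $\kappa=\beta^2H$. We may assume $\kappa\le1$, which implies $\beta\le\eta_t$ for all $t$. A step with $b_i\notin J$ has the same conditional law under $\mathsf P_0$ and $\mathsf P_1$, and carries no information on $g$. We omit such steps from all sums. Abbreviate $a_i=a_i(v_i)$, with $a_i=1$ if $v_i=0$, and let
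\[
X_t=\beta\sum_{i\le t}\Big(\frac{v_iv_i^\dagger}{a_i}-x_iI\Big),\qquad Y_t=\beta^2\sum_{i\le t}\frac{v_iv_i^\dagger}{a_i^2}.
\]

\emph{Moments under $\mathsf P_0$.} On the sphere we have $q_i=a_i+\beta$. The hypothesis and $\beta\le\eta_i$ give
\[
\|q_i/a_i^2\|_{2,i}\le2\eta_i^{-1},\qquad\|q_i/a_i^4\|_{1,i}\le2\eta_i^{-3}.
\]
Note also that $\sum_i\eta_i^{-3}\le H^2$, and that the number of steps is at most $H$. By Lemma~\ref{l:mart} with $f_i=1/a_i$, the matrix $X_t$ is the sum of a martingale of $\tn\cdot_4$-norm at most $C\sqrt\kappa$ and the increasing process
\[
\beta^2\sum_{i\le t}\frac1{Z_i}\int\frac{vv^\dagger}{a_i(v)}\,d\mu_i ,
\]
whose $\tn\cdot_4$-norm is at most $\kappa$ by \eqref{eq:jensen}. Applying the lemma also with $f_i=1/a_i^2$, we conclude that
\begin{equation}\label{eq:XY}
\tn{X_t}_4^2+\tn{Y_t}_2\le C\kappa .
\end{equation}
Let $\mathcal B$ be the event that $\|X_t\|_\op>1/2$ for some $t$. Doob's inequality for the Schatten $4$-norm of the martingale gives
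\begin{equation}\label{eq:bad}
\mathsf P_0(\mathcal B)\le16\,\E\max_t\tr X_t^4\le CD\kappa^2 .
\end{equation}

\emph{The posterior under $\mathsf P_1$.} Fix $A^{(1)},A^{(2)}$ and a history of $t$ steps with $\|X_t\|_\op\le1/2$ and $b_{t+1}\in J$. Condition also on $x_{t+1}>x$. The posterior density of $g$ is proportional to $e^{-U}$, where
\[
U(g)=\Big(1+\beta x+\beta\sum_{i\le t}x_i\Big)\|g\|^2-\sum_{i\le t}\log\big(a_i+\beta|v_i^\dagger g|^2\big).
\]
Write $\E'$ for its expectation, $\Sigma_x=\E'gg^\dagger$, and $X=X_t-\beta xI$. The second derivative of $U$ in a real direction $h\in\CC^D$ is at least $2h^\dagger(I-X)h$. Also $\E'g=0$ by symmetry. Fact~\ref{f:bl}, applied to the real and imaginary parts of linear functions of $g$, gives
\begin{equation}\label{eq:up}
\Sigma_x\preceq(I-X)^{-1}\preceq2I .
\end{equation}

For a lower bound we use the Cram\'er--Rao argument. Fix a unit vector $v$ and differentiate in $\zeta=v^\dagger g$. Integration by parts gives $\E'[\zeta\,\partial U]=1$ and $\E'|\partial U|^2=\E'\partial\bar\partial U$. By Cauchy--Schwarz,
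\[
v^\dagger\Sigma_xv\ge\frac1{\E'\partial\bar\partial U}\ge2-\E'\partial\bar\partial U .
\]
With $y_i=|v_i^\dagger g|^2$, we have
\[
\partial\bar\partial\log(a_i+\beta y_i)=\frac{\beta a_i|v^\dagger v_i|^2}{(a_i+\beta y_i)^2}\ge\beta|v^\dagger v_i|^2\Big(\frac1{a_i}-\frac{2\beta y_i}{a_i^2}\Big),
\]
and $\E'y_i\le2$ by \eqref{eq:up}. Therefore
\begin{equation}\label{eq:low}
v^\dagger\Sigma_xv\ge1+v^\dagger Xv-4v^\dagger Y_tv .
\end{equation}
Put $\delta_x(v)=v^\dagger\Sigma_xv-1$. Equations \eqref{eq:up} and \eqref{eq:low} imply $|\delta_x(v)|\le\min\{1,\,2\|Xv\|+4v^\dagger Y_tv\}$, and so
\begin{equation}\label{eq:delta}
\delta_x(v)^2\le C\big(v^\dagger(X_t^2+Y_t)v+\beta^2x^2\big).
\end{equation}

\emph{Comparing one step.} Keep the same history, and drop the index $t+1$ from $a,q,Z,\mu$. Under $\mathsf P_0$, the next pair $(v,x)$ has density $q(v)e^{-xZ}$. Under $\mathsf P_1$, its density is
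\[
\lambda_x(v)\exp\Big(-\int_0^x\Big(1+\int\lambda_{x'}\,d\mu\Big)dx'\Big),
\]
where $\lambda_x(0)=1$ and, on the sphere, $\lambda_x(v)=a(v)+\beta v^\dagger\Sigma_xv=q(v)+\beta\delta_x(v)$. Indeed, $\lambda_x$ is the posterior mean of the rate $q$ given that the waiting time exceeds $x$. The relative entropy of the first law with respect to the second is therefore
\[
\int_0^\infty e^{-xZ}\int\Big(q\log\frac q{\lambda_x}-q+\lambda_x\Big)d\mu\,dx .
\]
The inner integrand is at most $(q-\lambda_x)^2/\lambda_x\le\beta^2\delta_x^2/a$. By \eqref{eq:delta} and $Z\ge1$, the relative entropy is at most
\[
C\beta^2\int\frac{v^\dagger(X_t^2+Y_t+\beta^2I)v}{a(v)}\,d\mu .
\]
By Cauchy--Schwarz, \eqref{eq:jensen} and \eqref{eq:XY}, the $\mathsf P_0$-expectation of this expression is at most $CD\beta^2\kappa/\eta_{t+1}$.

\emph{Summing over the steps.} Let $\mathsf P_1'$ follow the conditional laws of $\mathsf P_1$ until $\|X_t\|_\op$ first exceeds $1/2$, and those of $\mathsf P_0$ afterwards. The chain rule gives $\mathrm{KL}(\mathsf P_0\|\mathsf P_1')\le CD\kappa^2$. The laws $\mathsf P_1$ and $\mathsf P_1'$ agree outside $\mathcal B$. Pinsker's inequality and \eqref{eq:bad} now give
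\[
d_{\mathrm{TV}}(\mathsf P_0,\mathsf P_1)\le d_{\mathrm{TV}}(\mathsf P_0,\mathsf P_1')+\mathsf P_0(\mathcal B)\le C\sqrt D\kappa+CD\kappa^2 .
\]
The claim follows, since the left side is also at most one.
\end{proof}

\subsection{The Hard Instances}

Let $A\succeq0$ be a random matrix, which will be the common background. We say that $A$ has \emph{floors} $\eta_t\in(0,1]$ against a tester if the following holds for every seed and every fixed pair $E^{(1)},E^{(2)}\succ0$: when $M^{(b)}=A+E^{(b)}$,
\[
\|1/(v^\dagger Av)\|_{4,t}\le1/\eta_t\qquad\text{for all }t.
\]
By averaging, the same bound then holds for random pairs $E^{(1)},E^{(2)}$ independent of $A$.

\begin{lemma}\label{l:hard}
Let $D\ge24$, $s\ge8$ and $\eps\le1/400$. Consider a tester that solves \eqref{eq:problem} for states of rank at most $r$. Suppose that $A$ has floors $\eta_t$ against it, that $\E\tr A\le1$, and that $\rank A+s\le\min\{r-1,3D/4\}$. Then the quantity \eqref{eq:H} satisfies
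\[
\eps^2H\ge c\,sD^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $\beta=400\eps/(sD)$. Let $W,W'$ each be a sum of $s$ terms $gg^\dagger$, with all Gaussian vectors independent of each other and of $A$. In the \emph{equal} instance, $M^{(1)}=M^{(2)}=A+\beta W$. In the \emph{far} instance, $M^{(1)}=A+\beta W$ and $M^{(2)}=A+\beta W'$. All resulting states have rank at most $r$.

In the far instance, let $\Pi$ project onto the kernel of $M^{(2)}$ in $\CC^D$. Its rank is at least $D/4$, and it is independent of $W$. Given $\Pi$, the variable $\tr[\Pi W]$ has mean and variance both equal to $s\rank\Pi\ge48$. By Chebyshev's inequality, it is at least $sD/8$ with probability at least $11/12$. Also $\E\tr M^{(1)}\le2$, so $\tr M^{(1)}\le24$ with probability at least $11/12$. When both events occur,
\[
\tr[\Pi\sigma]=0\qquad\text{and}\qquad\tr[\Pi\rho]\ge\beta sD/200=2\eps ,
\]
so $F(\rho,\sigma)\le\sqrt{1-2\eps}\le1-\eps$. The rejection probabilities on the two instances thus differ by at least $0.99\cdot\frac56-0.01>0.8$.

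Add $\xi I$ to all matrices $M^{(b)}$, to make them positive definite. Each state moves by at most $\xi D$ in trace distance. The tester uses a bounded number of copies, so for small enough $\xi>0$ the rejection probabilities still differ by $3/4$. Fix a seed for which this is so.

Now replace the terms $\beta gg^\dagger$ by $\beta I$, one at a time. After $s$ replacements in the equal instance and $2s$ in the far instance, both become $M^{(1)}=M^{(2)}=A+(s\beta+\xi)I$. Lemma~\ref{l:spike} applies to each replacement, because $a_t(v)\ge v^\dagger Av$ and everything added to $A$ is positive definite and independent of $A$. Hence $3/4\le3s\cdot C\sqrt D\beta^2H$, which is the claim.
\end{proof}

\subsection{Fully Adaptive Testers}

Here the background is a single Wishart matrix.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rank}]
Let $T=r\sqrt d$. Pad an optimal tester with unused measurements, so that it makes exactly $n=\max\{N_\infty(d,r,\eps),D\}$ steps. For a small constant $c_1$, put
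\[
s=\Big\lfloor\frac{r-1}3\Big\rfloor\ge8,\qquad\eta=c_1\min\Big\{\frac1D,\frac{s^2}n\Big\},\qquad\alpha=\frac{45\eta}s .
\]
Let $A=\alpha GG^\dagger$ for a $D\times s$ Gaussian matrix $G$. Then $v^\dagger Av=45\eta z(v)$ and $\E\tr A=45\eta D\le1$.

We claim that $A$ has floors $\eta_t=\eta$, that is, $\|1/z\|_{4,t}\le45$ for all $t$. Suppose that this holds for all steps $i<t$. Since $q_i\ge45\eta z$, we have $\|1/q_i\|_{4,i}\le1/\eta$ and $z/q_i\le1/(45\eta)$. Apply Lemma~\ref{l:hide} with $t'=t-1$. The bracket in \eqref{eq:hide} is at most
\[
45\left[\Big(\frac{n\eta}{s^2}\Big)^{1/2}+\Big(\frac{n\eta}{s^4}\Big)^{1/4}+\frac{n\eta}{s^2}\right]\le135\,c_1^{1/4}.
\]
For small $c_1$, this gives $\|1/z\|_{4,t}\le45$ and completes the induction.

Since $n\ge D$, we have $n\eta\ge c_1$, and so $H\le Cn/\eta$. Lemma~\ref{l:hard} yields
\begin{equation}\label{eq:adaptive}
n\eps^2\ge c\,sD^{3/2}\eta\ge c\min\{T,\,T^3/n\}.
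\end{equation}
Therefore $n\ge c\,\Phi_\infty(T,\eps)$. The assumption on $\eps$ gives $\Phi_\infty(T,\eps)\ge d/\eps_0$. For small $\eps_0$ we get $n>D$, and hence $n=N_\infty(d,r,\eps)$.
\end{proof}

\subsection{Testers with $k$ Rounds}

We now use one Wishart matrix per round. Their ranks grow geometrically with the round, which keeps the constants independent of $k$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rounds}]
Let $n=N_k(d,d,\eps)$ and $\nu=(n/D^3)^{2^{1-k}}$. It suffices to prove
\begin{equation}\label{eq:goal}
n\eps^2\ge c\min\{D^{3/2},\ D^{9/2}\nu/n\}.
\end{equation}
Indeed, \eqref{eq:goal} says that $n\ge cD^{3/2}/\eps^2$ or $(n/D^3)^{2-2^{1-k}}\ge c/(D^{3/2}\eps^2)$. The exponent lies in $[1,2]$, so comparison with \eqref{eq:balance} gives $n\ge c\,\Phi_k(d^{3/2},\eps)$.

Let $Q\ge10$ be a large constant. If $\nu\le Q^2$, then \eqref{eq:goal} follows from \eqref{eq:adaptive} with $r=d$, since $n\ge N_\infty(d,d,\eps)$. Assume from now on that $\nu>Q^2$.

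Pad every round of an optimal tester to exactly $n$ steps. For $1\le j\le k$, define
\[
s_j=\max\big\{8,\lfloor2^{j-k}D/8\rfloor\big\},\qquad\theta_j=\frac{D^2}n\,\nu^{2^{k-j}}Q^{-(k-j+2)},\qquad\alpha_j=\frac{45\theta_j}{s_j}.
\]
Since $D\ge32k$, we have $\sum_js_j\le8k+D/4\le D/2$. Also $s_j\ge2^{j-k}D/16$. Direct calculation gives
\begin{equation}\label{eq:theta}
\theta_1\le\frac1{Q^2D},\qquad n\theta_k\ge1,\qquad\theta_j\le\frac{\theta_{j-1}}2,\qquad\frac{\theta_j^2}{\theta_{j-1}}=\frac{D^2}n\,Q^{-(k-j+1)},
\end{equation}
where the last two relations are for $j\ge2$. Let $A=\sum_j\alpha_jG_jG_j^\dagger$, with independent $D\times s_j$ Gaussian matrices $G_j$, and put $z_j(v)=\|G_j^\dagger v\|^2/s_j$. Then $v^\dagger Av=45\sum_j\theta_jz_j(v)$ and $\E\tr A\le90/Q^2\le1$.

We prove the following claim by induction on $j$. For every seed, every fixed pair $E^{(1)},E^{(2)}\succ0$, and all fixed values of $G_{j+1},\dots,G_k$,
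\begin{equation}\label{eq:claim}
\|1/z_j\|_{4,t}\le45\qquad\text{for every step $t$ of round $j$}.
\end{equation}
Apply Lemma~\ref{l:hide} to $G_j$ with $t'=(j-1)n$. For $j=1$ the sums in \eqref{eq:hide} are empty, and the claim follows.

Let $j\ge2$, and let $i$ be a step of a round $l<j$. We have $q_i\ge45\theta_lz_l$. The claim for $l$ therefore gives $\|1/q_i\|_{4,i}\le1/\theta_l$, even after conditioning on $G_j$. Since $z_j\le\|G_j\|_\op^2/s_j$, Fact~\ref{f:gauss}(b) then yields
\[
\|z_j/q_i\|_{4,i}\le\frac{CD}{s_j\theta_l}.
\]
By \eqref{eq:theta}, we have $n\sum_{l<j}\theta_l^{-1}\le2n/\theta_{j-1}$ and $n\sum_{l<j}\theta_l^{-3}\le2(n/\theta_{j-1})^2$. So the bracket in \eqref{eq:hide} is at most $C(\sqrt{\kappa_j}+\kappa_j)$, where
\[
\kappa_j:=\alpha_j^2\,\frac D{s_j}\,\frac n{\theta_{j-1}}=45^2\Big(\frac D{s_j}\Big)^3Q^{-(k-j+1)}\le\frac CQ\Big(\frac8Q\Big)^{k-j}\le\frac CQ .
\]
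For a large enough constant $Q$, this proves \eqref{eq:claim}.

Thus $A$ has floors $\eta_t=\theta_j$ for the steps $t$ of round $j$. By \eqref{eq:theta}, $H\le3n/\theta_k$. Lemma~\ref{l:hard} with $r=d$ and $s=\lfloor D/4\rfloor$ gives
\[
n\eps^2\ge cD^{5/2}\theta_k=cD^{9/2}\nu/(nQ^2).
\]
This proves \eqref{eq:goal}.
\end{proof}

\end{document}
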